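# A SHORT PROOF OF LOCAL PRIMAL–DUAL CONVERGENCE OF THE LOG–BARRIER METHOD UNDER MFCQ, STRICT COMPLEMENTARITY AND A SECOND–ORDER CONDITION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of a theorem of Grossmann, Klatte and Kummer on the log-barrier method for inequality constrained programs with $C^2$ data. At a local minimizer, we assume MFCQ, strict complementarity for some multiplier, and the second-order sufficient condition for all multipliers. For small parameters, the barrier function then has exactly one stationary point nearby, this point is a minimizer, and the primal-dual path converges with a Lipschitz estimate. One monotonicity inequality, evaluated at three points, gives the primal estimate, the uniqueness and the uniform definiteness of the Hessian. No stability theorem of parametric optimization is needed.

*Keywords:* log-barrier method, Mangasarian–Fromovitz constraint qualification, analytic center, monotonicity, Lipschitz estimates

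*AMS Subject Classification:* 90C30, 90C51, 65K10

## 1. INTRODUCTION

Let $f, g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. For the program

$$f(x)\to\min!\quad\text{subject to}\quad x\in G=\{x: g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

the log-barrier function with parameter $s>0$ is

$$F(x,s)=f(x)-s\sum_{i=1}^m\ln(-g_i(x)),\qquad x\in G^0=\{x: g_i(x)<0,\ i=1,\dots,m\}.$$

In terms of the Lagrangian $L(x,y)=f(x)+\sum_i y_ig_i(x)$, its gradient with respect to $x$ reads

$$\nabla F(x,s)=D_xL(x,y(x,s)),\qquad\text{where}\quad y_i(x,s)=-\frac{s}{g_i(x)}>0.\tag{2}$$

We shall use the *barrier multipliers* $y(x,s)$ also at points which are not stationary.

Under the linear independence constraint qualification (LICQ), strict complementarity and second-order sufficiency, the barrier minimizers form a smooth path leading to a local solution of (1), see Fiacco and McCormick [4]. Without LICQ, the Lagrange multiplier need not be unique. This case was treated under the Mangasarian–Fromovitz constraint qualification (MFCQ) by Wright and Orban [10], see also [5], and by Grossmann, Klatte and Kummer [6]. Okuno [8] extended the approach of [10] to nonlinear semidefinite programs.

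Our purpose is a simpler proof of the main result of [6], Theorem 2 there. The proof in [6] starts from stability theorems for perturbed Karush–Kuhn–Tucker (KKT) systems. It then controls the constraints, the multipliers and the Hessian of $F$ along segments between stationary points. The route in [8] first shows that the primal error has exact order $s$. It then identifies the dual limit and the direction of approach, and proves uniqueness in a ball of radius proportional to $s$.

Here the theorem is derived from one inequality for $\nabla F$, which applies to every stationary point in a fixed ball. First, in Section 2, the linearized problem provides the limit multiplier $\mu$ and a point at which $\nabla F$ is of order $s$. Next, in Section 3, we prove the inequality (Lemma 4) and insert three points into it. The point just mentioned gives the primal estimate, a second stationary point gives uniqueness, and a small displacement of the stationary point gives the bound on the Hessian. The dual estimate is then linear algebra. It bounds the distance to $\mu$ itself, whereas [6] bounds the distance to the multiplier set. Beyond compactness and elementary inequalities, only Taylor's formula and the classical implicit function theorem are used.

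Put $I_0=\{i:g_i(x^*)=0\}$, $I_1=\{1,\dots,m\}\setminus I_0$ and $a_i=\nabla g_i(x^*)$ for a given $x^*\in G$, and let

$$Y^*=\{y\ge0:\ D_xL(x^*,y)=0,\ \ y_i=0\ \ \forall i\in I_1\}$$

be the set of KKT multipliers. As in [6], we assume $m_0=\operatorname{card}I_0\ge1$ and the following.

**(A1)** $x^*$ is a local minimizer of (1).

**(A2)** MFCQ: some $u^0$ satisfies $a_i^Tu^0<0$ for all $i\in I_0$.

**(A3)** Strict complementarity: some $y^*\in Y^*$ satisfies $y_i^*>0$ for all $i\in I_0$.

The nonempty polyhedron $Y^*$ is compact, since its elements fulfill $\sum_{i\in I_0}y_i(-a_i^Tu^0)=\nabla f(x^*)^Tu^0$.

Norms are Euclidean. We write $B_\varepsilon$ for the closed ball of radius $\varepsilon$ around $x^*$, and $G^\varepsilon$ for the open set $\{x\in G^0:\|x-x^*\|<\varepsilon\}$. A *stationary point* is a zero of $\nabla F(\cdot,s)$. The symbol $O(s^p)$ denotes a quantity of norm at most $Cs^p$ for all small $s>0$. Neither $C$ nor the threshold for $s$ may depend on the choice of a stationary point.

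## 2. THE LOCALLY LINEARIZED PROBLEM

Let $A$ be the matrix with columns $a_i$, $i\in I_0$, and let $\mathcal R$ and $\mathcal N$ denote range and null space. In [6, Theorem 1], the multiplier $\mu$ is defined through the solution $d^*$ of

$$\prod_{i\in I_0}\frac{-a_i^Tw}{\nabla f(x^*)^Tw}\to\max!\quad\text{subject to}\quad w\in\mathcal R(A),\ \ A^Tw<0,\ \ \|w\|=1,\tag{3}$$

namely by

$$\mu_i=-\frac1{m_0}\,\frac{\nabla f(x^*)^Td^*}{a_i^Td^*}\quad(i\in I_0),\qquad \mu_i=0\quad(i\in I_1).\tag{4}$$

This vector is known to be the analytic center of $Y^*$, cf. [6, Remark 1] and [1, 10]. We include a direct proof.

**Lemma 1.** Under (A1)–(A3), the product $\prod_{i\in I_0}y_i$ has a unique maximizer $\mu$ on $Y^*$, and there is some $d\in\mathcal R(A)$ such that

$$\mu_i>0\quad\text{and}\quad a_i^Td=-1/\mu_i\qquad\forall i\in I_0.\tag{5}$$

Moreover, $d^*=d/\|d\|$ is the unique solution of (3), and $\mu$ satisfies (4).

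*Proof.* The maximum is attained by compactness and is positive by (A3). The maximizer is unique because $\sum_{i\in I_0}\ln y_i$ is strictly concave in the active components. If $v\in\mathcal N(A)$ and $|t|$ is small, then adding $tv$ to the active components of $\mu$ gives a point of $Y^*$. Hence $\sum_{i\in I_0}v_i/\mu_i=0$. So $(-1/\mu_i)_{i\in I_0}$ lies in $\mathcal N(A)^\perp=A^T\mathcal R(A)$, which is (5).

For $w$ feasible in (3), we have $\nabla f(x^*)^Tw=-\sum_{i\in I_0}\mu_ia_i^Tw>0$. Thus the numbers $p_i=-\mu_ia_i^Tw/\nabla f(x^*)^Tw$ are positive with sum 1, and the objective of (3) equals $\prod p_i/\prod\mu_i$. By the arithmetic-geometric mean inequality, $\prod p_i\le m_0^{-m_0}$, with equality exactly if all $p_i=1/m_0$. By (5), equality means that $A^Tw$ is a positive multiple of $A^Td$. Since $A^T$ is injective on $\mathcal R(A)$, this means $w=d/\|d\|$. Finally, the equations $p_i=1/m_0$ give (4). □

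As in [6, Section 2], consider

$$\tilde x(s)=x^*+sd,$$

which minimizes the barrier function of the linearized problem. We insert this point into the *nonlinear* functions. By (5), $g_i(\tilde x(s))=-s/\mu_i+O(s^2)$ for $i\in I_0$, while $g_i(\tilde x(s))\to g_i(x^*)<0$ for $i\in I_1$. So, for any fixed $\varepsilon>0$, we have $\tilde x(s)\in G^\varepsilon$ if $s$ is small, and

$$y(\tilde x(s),s)=\mu+O(s),\qquad \nabla F(\tilde x(s),s)=O(s),\qquad \lim_{s\downarrow0}F(\tilde x(s),s)=f(x^*).\tag{6}$$

The second relation follows from the first by (2) and $D_xL(x^*,\mu)=0$. The third uses $s\ln s\to0$.

## 3. THE NONLINEAR PROBLEM

In this section we assume (A1)–(A3) together with the second-order condition of [6].

**(A4)** $u^TD_x^2L(x^*,y)u>0$ for every $y\in Y^*$ and every $u\ne0$ in the critical cone
$$U^*=\{u:\ \nabla f(x^*)^Tu=0,\ \ a_i^Tu\le0\ \ \forall i\in I_0\}.$$

**Theorem.** Let $f,g_i$ be $C^2$ functions, let (A1)–(A4) hold with $I_0\neq\emptyset$, and let $\mu$ be given by (4). Then there are positive constants $\varepsilon,\bar s,\delta,C^*$ such that, for all $s\in(0,\bar s)$:

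(i) $F(\cdot,s)$ has exactly one stationary point $x(s)$ in $G^\varepsilon$, and $x(s)$ minimizes $F(\cdot,s)$ globally on $G^\varepsilon$.

(ii) With $y(s)=y(x(s),s)$,
$$\|x(s)-x^*\|+\|y(s)-\mu\|\le C^*s.$$
In particular, $y(s)\to\mu$ as $s\downarrow0$, and $\operatorname{dist}\big((x(s),y(s)),\{x^*\}\times Y^*\big)\le C^*s$.

(iii) $u^T\nabla^2F(x(s),s)u\ge2\delta\|u\|^2$ for all $u\in\mathbb R^n$.

Furthermore, $x(\cdot)$ is continuously differentiable on $(0,\bar s)$.

We prepare the proof by three lemmata. The first is a two-point form of the Finsler–Debreu lemma [2], which underlies the local theory of augmented Lagrangians, cf. [3, 7, 9].

**Lemma 2.** There is some $\delta>0$ such that

$$L(\xi,y)-L(x,y)-D_xL(x,y)^T(\xi-x)\ \ge\ \delta\|\xi-x\|^2-\frac1\delta\sum_{i\in I_0}\big(g_i(\xi)-g_i(x)\big)^2\tag{7}$$

whenever $x,\xi\in B_\delta$ and $\operatorname{dist}(y,Y^*)\le\delta$.

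*Proof.* Otherwise, for each $\delta=1/k$, some admissible triple $(x^k,\xi^k,y^k)$ violates (7). Then $t_k=\|\xi^k-x^k\|>0$. Along a subsequence, $y^k\to\bar y\in Y^*$ and $(\xi^k-x^k)/t_k\to u$ with $\|u\|=1$. Let $q_k$ be the left-hand side of (7) and $r_k\ge0$ the sum over $I_0$, both divided by $t_k^2$. The violation and Taylor's formula give

$$q_k+k\,r_k<1/k,\qquad q_k\to\tfrac12u^TD_x^2L(x^*,\bar y)u,\qquad r_k\to\|A^Tu\|^2.$$

Hence $A^Tu=0$ and $u^TD_x^2L(x^*,\bar y)u\le0$. Since $\nabla f(x^*)\in\mathcal R(A)$, we have $u\in U^*$, contrary to (A4). □

The next lemma is a standard consequence of MFCQ, cf. [5, 6].

**Lemma 3.** Let $s_k>0$ and $x^k\in G^0$ satisfy $s_k\to0$, $x^k\to x^*$ and $\nabla F(x^k,s_k)=0$. Then $\operatorname{dist}(y(x^k,s_k),Y^*)\to0$.

*Proof.* Put $y^k=y(x^k,s_k)>0$. Clearly $y_i^k\to0$ for $i\in I_1$. So $D_xL(x^k,y^k)^Tu^0=0$ implies

$$\sum_{i\in I_0}y_i^k\,\big(-\nabla g_i(x^k)^Tu^0\big)\to\nabla f(x^*)^Tu^0.$$

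The factors in parentheses have positive limits. Hence $(y^k)$ is bounded, and its accumulation points lie in $Y^*$ by continuity. □

Now fix $\delta$ from Lemma 2. By Lemma 3 and continuity, we can fix $\varepsilon\in(0,\delta]$ so small that

$$\operatorname{dist}(y(x,s),Y^*)\le\delta\qquad\text{if } 0<s\le\varepsilon,\ x\in G^\varepsilon,\ \nabla F(x,s)=0,\tag{8}$$

$$|g_i(x)|\le\delta\mu_i/4\qquad\text{if } x\in B_\varepsilon,\ i\in I_0.\tag{9}$$

Define an open neighborhood of $\mu$ by

$$V=\{y\in\mathbb R^m:\ \|y-\mu\|<\delta,\ \ y_i>\mu_i/2\ \ \forall i\in I_0\}.$$

The key inequality is obtained by adding two copies of (7), as in the usual proof that a convex function has a monotone gradient. The barrier terms then absorb the negative term in (7).

**Lemma 4.** Let $0<s\le\varepsilon$, and let $x\in G^\varepsilon$ be any stationary point of $F(\cdot,s)$. Then

$$\nabla F(\xi,s)^T(\xi-x)\ \ge\ 2\delta\|\xi-x\|^2\qquad\text{for all }\xi\in G^\varepsilon\text{ with }y(\xi,s)\in V.\tag{10}$$

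*Proof.* Put $y=y(x,s)$, $\eta=y(\xi,s)$ and $\Delta_i=g_i(\xi)-g_i(x)$. By (8) and $\eta\in V$, inequality (7) applies to both triples $(x,\xi,y)$ and $(\xi,x,\eta)$. We add the two inequalities. The values of $f$ cancel, and since $D_xL(x,y)=0$ and $D_xL(\xi,\eta)=\nabla F(\xi,s)$, we get

$$\nabla F(\xi,s)^T(\xi-x)\ \ge\ 2\delta\|\xi-x\|^2+\sum_{i=1}^m(\eta_i-y_i)\Delta_i-\frac2\delta\sum_{i\in I_0}\Delta_i^2.$$

By (2),

$$(\eta_i-y_i)\Delta_i=\frac{s\,\Delta_i^2}{g_i(x)g_i(\xi)}=\frac{\eta_i}{|g_i(x)|}\,\Delta_i^2\ \ge\ 0\qquad\forall i.$$

For $i\in I_0$, the factor $\eta_i/|g_i(x)|$ is at least $2/\delta$, because of $\eta_i>\mu_i/2$ and (9). This proves (10). □

**Proof of the Theorem.**

*Part 1 (existence).* This is the classical argument, cf. [4]. For $\xi\in G\cap B_\varepsilon$, inequality (7) with $(x,y)=(x^*,\mu)$ and (9) yield

$$f(\xi)-f(x^*)\ \ge\ \delta\|\xi-x^*\|^2+\sum_{i\in I_0}|g_i(\xi)|\Big(\mu_i-\frac{|g_i(\xi)|}{\delta}\Big)\ \ge\ \delta\|\xi-x^*\|^2.$$

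Let $M$ be an upper bound of $\sum_i\ln(-g_i)$ on $G^0\cap B_\varepsilon$. By (6), for small $s$,

$$F(\xi,s)\ge f(x^*)+\delta\varepsilon^2-Ms>F(\tilde x(s),s)\qquad\text{if }\xi\in G^0,\ \|\xi-x^*\|=\varepsilon.$$

The lower level sets of $F(\cdot,s)$ on $G^0\cap B_\varepsilon$ are compact, since $F\to+\infty$ there when some $g_i$ tends to zero. So $F(\cdot,s)$ attains its minimum on this set. By the last inequality, the minimizer belongs to the open set $G^\varepsilon$. It is therefore stationary.

*Part 2 (primal estimate).* Let $x\in G^\varepsilon$ be any stationary point. By (6), we may take $\xi=\tilde x(s)$ in (10) if $s$ is small. Then $2\delta\|\tilde x(s)-x\|\le\|\nabla F(\tilde x(s),s)\|=O(s)$, and so

$$x-x^*=O(s).\tag{11}$$

*Part 3 (dual estimate).* We make the limit argument of [6, Lemma 5] quantitative. Let $y=y(x,s)$ with $x$ as in Part 2. By (8), $y$ is uniformly bounded. By (11), $y_i=O(s)$ for $i\in I_1$, and $1/y_i=-g_i(x)/s=O(1)$ for $i\in I_0$. Thus the weights $\omega_i=1/(\mu_iy_i)$, $i\in I_0$, lie between two positive constants.

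Put $e=(y_i-\mu_i)_{i\in I_0}$, and let $v$ be the orthogonal projection of $e$ onto $\mathcal N(A)$. Subtracting $D_xL(x^*,\mu)=0$ from $D_xL(x,y)=0$ and using (11), we find $Ae=O(s)$. Since $A$ is injective on $\mathcal N(A)^\perp$, this gives $e=v+O(s)$. Hence, by (5), (11) and Taylor's formula for $g_i$,

$$\omega_iv_i=\omega_ie_i+O(s)=\frac1{\mu_i}+\frac{g_i(x)}s+O(s)=a_i^T\Big(\frac{x-x^*}s-d\Big)+O(s)\qquad\forall i\in I_0.$$

Multiply by $v_i$ and sum. Because $Av=0$, the result is $\sum_{i\in I_0}\omega_iv_i^2=O(s)\|v\|$. Therefore $v=O(s)$, and

$$y-\mu=O(s).\tag{12}$$

*Part 4 (uniqueness).* Choose $\bar s\in(0,\varepsilon]$ so small that, for $s<\bar s$, Parts 1–3 apply and (12) places the multipliers of all stationary points of $G^\varepsilon$ in $V$. If $x,\xi\in G^\varepsilon$ are both stationary, then (10) reads $0\ge2\delta\|\xi-x\|^2$, so $\xi=x$. Together with Part 1, (11) and (12), this proves (i) and (ii).

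*Part 5 (Hessian and smoothness).* Fix $s\in(0,\bar s)$ and $u\in\mathbb R^n$. Since $G^\varepsilon$ and $V$ are open and $y(s)\in V$, we may take $\xi=x(s)+tu$ in (10) for small $t>0$. This gives

$$t^{-1}\nabla F(x(s)+tu,s)^Tu\ge2\delta\|u\|^2,$$

and (iii) follows as $t\downarrow0$. The map $\nabla F$ is $C^1$ in $(x,s)$. By (iii), the implicit function theorem provides a $C^1$ branch of stationary points in $G^\varepsilon$ through each $(x(s),s)$. By (i), this branch coincides locally with $x(\cdot)$. □

**Remark.** Taylor's formula on the segment between $x$ and $\xi$ is applied only to $L(\cdot,y)$ and the $g_i$, which are defined everywhere. The barrier enters Lemma 4 through the two endpoints alone. So it does not matter whether the segment stays in the nonconvex set $G^0$, and neither the segment estimates of [6] nor a formula for $\nabla^2F$ is required.
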